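\documentclass[a4paper,10pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{booktabs}
\newtheorem{lem}{Lemma}
\newtheorem{theor}{Theorem}
\DeclareMathOperator{\dft}{DFT}
\DeclareMathOperator{\ent}{Ent}
\newcommand{\mi}{\mathrm{I}}
\newcommand{\pin}{p_{\mathrm{in}}}
\newcommand{\pout}{p_{\mathrm{out}}}
\newcommand{\mypar}[1]{{\bf #1.}}

\title{Tight Bounds on RAM Stages and Switches\\ for Streamed Walsh-Hadamard Butterfly Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A Walsh-Hadamard transform (WHT) on $N=2^n$ points can be streamed on $K=2^k<N$ ports as $n$ arrays of butterflies connected by wires, RAM banks and $2\times2$-switches. We study the best circuits of this form, with input and output in natural order and arbitrary permutations between the arrays. The least number of RAM stages is $\lceil n/k\rceil$, and for every number of RAM stages we determine the least number of switches up to an absolute constant factor. With unlimited RAM stages it is $\Theta(K+n)$, whereas every algorithm with linear permutations needs at least $(n-k)K/2$. If moreover $n>4k$ and $n-k$ is even, it is $2K+n+O(k^2)$. When diagonal multipliers are free, we obtain the exact optimum for the WHT and, for $n\geq 2k$, the optimum for the discrete Fourier transform within a factor of two.
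\end{abstract}

\section{Introduction}
The classical fast algorithms for the \emph{Walsh-Hadamard transform} (WHT) alternate arrays of \emph{butterflies} with permutations. They all perform the same number of additions, so the cost of a streaming hardware implementation is decided by the permutations, which require memories and switches. Serre and P\"uschel \cite{SP17} enumerated the algorithms whose permutations are \emph{linear}, and asked which WHT algorithm is the best one to implement. They later found the cheapest members of their family for small sizes by a computer search \cite{SP19,Serre19}.

We answer this question for all sizes and streaming widths, up to a constant factor in the number of switches, and without assuming that the permutations are linear (Theorem~\ref{trm:tradeoff}). In general, the answer lies outside the linear family. For that family, the number of switches grows like the \emph{product} of the streaming width and the number of arrays. With enough memory stages, the optimum grows like their \emph{sum} (Theorem~\ref{trm:switches}). The method also applies to the discrete Fourier transform (DFT), the other direction proposed in \cite{SP17} (Theorem~\ref{trm:mult}).

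\subsection{Background and notation}
\mypar{Hadamard matrix} Let $N=2^n$. We identify an index with its binary representation in $\mathbb F_2^n$. The WHT is the multiplication by
\[
H_n=\left((-1)^{x\cdot y}\right)_{y,x\in\mathbb F_2^n},
\]
and a butterfly computes $H_1=\dft_2$. Products of matrices are executed from right to left. The words ``before'' and ``after'' always refer to the order of execution. Logarithms are in base $2$.

\mypar{Streaming} Let $1\leq k<n$, $t=n-k$, $K=2^k$ and $T=2^t$. The data pass through $K$ \emph{ports} during $T$ \emph{cycles}. An index is written $(c,p)$, where the upper $t$ bits $c$ give the cycle and the lower $k$ bits $p$ give the port.

\mypar{Circuits} We use the following blocks, as in \cite{PMH09,SHP16}.
\begin{itemize}
\item An \emph{array} is the matrix $I_{N/2}\otimes\dft_2$. It consists of $K/2$ physical butterflies.
\item A \emph{wiring} permutes the ports, in the same way in every cycle.
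\item A \emph{RAM stage} has one memory bank on each port. It maps $(c,p)$ to $(\lambda_p(c),p)$, where the $\lambda_p$ are arbitrary permutations of the cycles.
\item A \emph{switch} is attached to two ports, and exchanges their data in an arbitrary fixed set of cycles.
\end{itemize}
A \emph{circuit} is a product of $n$ arrays and any number of the other blocks. It computes a matrix
\begin{equation}\label{equ:algo}
\Pi_0\,(I_{N/2}\otimes\dft_2)\,\Pi_1\cdots\Pi_{n-1}\,(I_{N/2}\otimes\dft_2)\,\Pi_n,
\end{equation}
where the $\Pi_j$ are permutations. Any permutations can occur, since switches and RAM stages generate the symmetric group. Comparing determinants shows that no other number of arrays can yield $H_n$.

\mypar{Linear circuits} A circuit is \emph{linear} if each $\Pi_j$ has the form $\pi(P):x\mapsto Px$ for an invertible bit-matrix $P$. The linear circuits for $H_n$ are the implementations of the algorithms of \cite{SP17}.

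\mypar{Known costs} The cost of a single linear permutation is well understood. It can be streamed with one RAM stage between two switching networks \cite{PMH09}, and the best linear factorization of this type is given in \cite{SP16}. If the block of $P$ that maps cycle bits to port bits has rank $\delta$, then $\pi(P)$ needs $\delta K/2$ switches \cite{SHP16}. For whole transforms, delays and multiplexers have been optimized over pipelines that permute the index bits \cite{GP21,LWY26}. Such pipelines use $K/2$ switches for each exchange of a cycle bit with a port bit. We are not aware of earlier bounds on switches that range over all algorithms \eqref{equ:algo}.

\subsection{Problem statement}
Let $s(n,k,r)$ be the least number of switches in a circuit that computes $H_n$ with at most $r$ RAM stages, and let $s(n,k)$ be its minimum over $r$. We want to determine these quantities. They measure the datapath only: the depth of the banks and the generation of addresses and control signals are not counted. Algorithms that are not made of butterfly arrays, such as the one in \cite{AR23}, are outside the model.

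Throughout the article, we write
\[
r_0=\lceil n/k\rceil\geq2\quad\text{and}\quad d=n-(r_0-1)k\in\{1,\dots,k\}.
\]
All the constants hidden in asymptotic notation are absolute.

\subsection{Trade-off between RAM stages and switches}
The main result gives the whole trade-off between the two resources. Its lower bounds are proved in Section~\ref{sec:lower}, and the circuits are constructed in Section~\ref{sec:upper}.

\begin{theor}\label{trm:tradeoff}
Let $1\leq k<n$. No circuit computes $H_n$ with fewer than $r_0$ RAM stages, and
\[
s(n,k,r)=\begin{cases}
\Theta\big(K\,(r_0+d)\big),&\text{ for }r=r_0,\\[2pt]
\Theta\big(K+(r-2)(2^{t/(r-2)}-1)\big),&\text{ for }r>r_0.
\end{cases}
\]
\end{theor}

\mypar{Examples} If $k$ divides $n$, the circuits with the fewest RAM stages need $\Theta(K(k+n/k))$ switches. For any $n$ and $k$, doubling the number of RAM stages brings the count down to $O(K+r_0\sqrt K)$. The order of magnitude $n/k$ for the RAM stages is the one expected from I/O complexity \cite{HK81}. The substance of the theorem is the number of switches.

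\subsection{Minimal number of switches}
When RAM stages are not limited, we can also give leading constants. The next theorem is proved in Section~\ref{sec:switches}.

\begin{theor}\label{trm:switches}
Let $1\leq k<n$.
\begin{itemize}
\item Every linear circuit for $H_n$ has at least $tK/2$ switches.
\item We have $\max(K,t)\leq s(n,k)\leq t+O(K)$. In particular, $s(n,k)=\Theta(K+n)$.
\item If $n>4k$ and $t$ is even, then
\[
2K+n-5k\leq s(n,k)\leq 2K+n+O(k^2).
\]
\end{itemize}
\end{theor}

\mypar{Cost of linearity} For a fixed width and large $n$, an optimal circuit has about one switch per array, and a linear circuit at least about $K/2$. The gap is also unbounded when the number of RAM stages is minimal: for $n=k^2$, it is a factor $\Omega(k)$. Table~\ref{tab:count} shows that a gain already appears at moderate sizes.

\begin{table}\centering
\begin{tabular}{@{}lcccccc@{}}
\toprule
$K$&$8$&$16$&$32$&$64$&$128$&$256$\\
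\midrule
Lower bound for linear circuits&$40$&$80$&$160$&$320$&$640$&$1280$\\
Explicit circuit, from \eqref{equ:count}&$41$&$66$&$107$&$180$&$317$&$582$\\
\bottomrule
\end{tabular}
\caption{Number of switches for a WHT streamed over $T=1024$ cycles, with unlimited RAM stages.}\label{tab:count}
\end{table}

\subsection{Other transforms and other architectures}
\mypar{Multipliers and the DFT} A \emph{circuit with multipliers} still has $n$ arrays, but may also contain arbitrary diagonal matrices, at no cost. This is the natural setting for $\dft_N=(e^{-2\pi ixy/N})_{0\leq y,x<N}$, whose algorithms contain twiddle factors. The following theorem is proved in Section~\ref{sec:mult}.

\begin{theor}\label{trm:mult}
Consider circuits with multipliers, and let $1\leq k<n$.
\begin{itemize}
\item For $H_n$, the least number of RAM stages is $r_0$. The least number of switches is exactly $dK/2$ with $r_0$ RAM stages, and $0$ with more. Multipliers equal to $\pm1$ suffice.
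\item Let $n\geq2k$. Every circuit for $\dft_N$ has at least $r_0+1$ RAM stages and at least $kK/2$ switches. There is one with $r_0+1$ RAM stages and at most $kK$ switches. If $k$ divides $n$, then $kK$ is the exact minimum with $r_0+1$ RAM stages.
\end{itemize}
\end{theor}

\mypar{Vector instructions} Ports can be read as vector registers, and cycles as their $T$ lanes. A memory bank is then a permutation within one register, and a switch is a pair of blends (lane-wise selections). Suppose that these instructions and enough registers are available, and that $T\leq\sqrt N$. Theorem~\ref{trm:tradeoff} with $r=3$ computes the WHT with the usual $nN/T$ vector additions and subtractions, and $O(N/T)$ other instructions. In comparison, transposing the data between lanes and registers takes $\Theta((N/T)\log T)$ two-input shuffles \cite{Floyd72,FP08}.

\section{Proof of Theorem~\ref{trm:tradeoff}: lower bounds}\label{sec:lower}
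There are three separate reasons why a circuit needs switches. The first comes from the natural order of the input and output, and is measured by entropy (Lemma~\ref{lem:phases}). The second comes from the first column of $H_n$, which contains only $1$s (Lemma~\ref{lem:zero}). The third comes from the inputs that are constant in time (Lemma~\ref{lem:const}). We first fix some vocabulary. The circuit under consideration has $r$ RAM stages and $s$ switches.

\mypar{Signals and paths} A \emph{cut} is the input, the output, or a place between two consecutive blocks. Its \emph{level} is the number of arrays before it. A \emph{signal} is an index at a cut. A \emph{path} follows the data from an input to an output, and takes one of the two outputs of each butterfly that it meets. For a signal $w$, let $A_w$ and $B_w$ be the sets of inputs and outputs of the paths through $w$.

\mypar{Phases} The RAM stages divide the circuit into \emph{phases} $0,\dots,r$. Let $m_i$ be the number of arrays in phase $i$. During a phase, a path stays in one cycle. Phases and arrays are numbered in the order of execution.

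\subsection{Paths through a circuit}
The first lemma is standard. Its last part is the argument behind the equality case of the discrete uncertainty principle \cite{DS89}.

\begin{lem}\label{lem:paths}
Let a circuit, possibly with multipliers, compute $H_n$ or $\dft_N$. Every input is joined to every output by exactly one path, and $m_i\leq k$ for all $i$. If $w$ has level $j$, then
\begin{itemize}
\item for $H_n$, the sets $A_w$ and $B_w$ are cosets of a subspace $\mathcal U$ of dimension $j$ and of $\mathcal U^\perp$;
\item for $\dft_N$, they are residue classes modulo $2^{n-j}$ and modulo $2^j$.
\end{itemize}
\end{lem}
\begin{proof}
Exactly $N$ paths leave each input. The matrix has no zero entry, so each output receives exactly one of them. Two paths that separate therefore never meet again. Hence $|A_w|=2^j$ and $|B_w|=2^{n-j}$. Moreover, a signal at the start of phase $i$ leads to $2^{m_i}$ distinct signals in one cycle, so $m_i\leq k$.

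An entry of the matrix is the product of the coefficients along its path. Splitting this product at $w$ shows that the submatrix $B_w\times A_w$ has rank one. For all $x,x'\in A_w$ and $y,y'\in B_w$, we thus have $(x-x')\cdot(y-y')=0$, in $\mathbb F_2$ or modulo $N$. The subgroups generated by these two sets of differences annihilate each other, so the product of their orders is at most $N$. As $|A_w||B_w|=N$, both sets are full cosets.
\end{proof}

\mypar{Random path} Choose one of the $N^2$ paths uniformly. Its input $x$ and output $y$ are independent and uniform, and we denote their ports by $\pin$ and $\pout$. At a given cut, the signal of the path is uniform. Let $\gamma^-$ and $\gamma^+$ be the parts of the path before and after the cut, both including this signal. Given the signal, they are independent and uniform. We write $\ent$ for entropy and $\mi$ for mutual information.

Entropy has been used to bound the cost of a fixed permutation \cite{Floyd72,SHP16} and the number of gates in a Fourier circuit \cite{Ailon13}. Here the permutations are unknown, and we apply it across the butterflies.

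\begin{lem}\label{lem:entropy}
In the setting of Lemma~\ref{lem:paths}, consider a cut with $s^-$ switches before it and $s^+$ after it. Let $q$ be the port of the random path at this cut. Then
\[
\mi(\gamma^-;\pout\mid q)\leq 2s^+/K\quad\text{and}\quad \mi(\gamma^+;\pin\mid q)\leq 2s^-/K.
\]
\end{lem}
\begin{proof}
Let $j$ be the level of the cut, and let $\Lambda$ be the sequence of ports along $\gamma^+$. Consider the entropy of the port after a block, given the port before it. It is $0$ for a wiring, a RAM stage or a multiplier, and $1$ for an array. It is at most $2/K$ for a switch, because the path enters the switch with probability $2/K$. By the chain rule,
\[
\ent(\Lambda\mid q)\leq n-j+2s^+/K.
\]
Given $\gamma^-$, the $2^{n-j}$ continuations are equally likely and have distinct sequences of ports. Hence $\ent(\Lambda\mid\gamma^-)=n-j$, and $\mi(\gamma^-;\Lambda\mid q)\leq2s^+/K$. Since $\Lambda$ determines $\pout$, the first inequality follows. The second is obtained by following the path backwards.
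\end{proof}

\subsection{The first and the last phase}
\begin{lem}\label{lem:phases}
If a circuit, possibly with multipliers, computes $H_n$, then $r\geq r_0$ and
\begin{equation}\label{equ:phases}
m_0+m_1+m_r\leq k+2s/K.
\end{equation}
\end{lem}
\begin{proof}
We have $r\geq1$, since $m_0\leq k<n$. Let $w$ and $w'$ be the signals of a path at the end of phase $0$ and at the start of phase $r$. The set $A_w$ lies in one cycle, so its direction $\mathcal U$ is contained in $\{0\}\times\mathbb F_2^k$. By Lemma~\ref{lem:paths}, the ports of the outputs in $B_w$ satisfy $m_0$ independent affine equations. The same argument applies to $B_{w'}$, which also lies in one cycle. Thus,
\begin{equation}\label{equ:few}
B_w\text{ uses at most }2^{k-m_0}\text{ ports, and }A_{w'}\text{ uses at most }2^{k-m_r}\text{ ports.}
\end{equation}
The subset $A_w$ of $A_{w'}$ uses $2^{m_0}$ ports, so $m_0+m_r\leq k$. Hence $n=\sum_i m_i\leq rk$, that is, $r\geq r_0\geq2$.

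Now take the random path, and apply Lemma~\ref{lem:entropy} to the cut at the start of phase $1$. Since $\gamma^-$ contains $w$, \eqref{equ:few} gives $\ent(\pout\mid\gamma^-)\leq k-m_0$. Therefore
\begin{equation}\label{equ:I1}
\mi(q;y)\geq\mi(q;\pout)=k-\ent(\pout\mid\gamma^-)-\mi(\gamma^-;\pout\mid q)\geq m_0-2s^+/K.
\end{equation}
The port $\pin$ is independent of $y$, so \eqref{equ:few} also gives $\mi(\pin;w'\mid y)\geq m_r$. Both $w'$ and $y$ are determined by $\gamma^+$, and the chain rule yields
\begin{equation}\label{equ:I2}
m_r\leq\mi(q;w'\mid y)+\mi(\pin;w'\mid y,q)\leq\mi(q;w'\mid y)+2s^-/K.
\end{equation}
Adding \eqref{equ:I1} and \eqref{equ:I2}, we obtain $\mi(q;w',y)\geq m_0+m_r-2s/K$.

On the other hand, fix the path from the end of phase $1$ onwards. This fixes $w'$ and $y$, and leaves $q$ uniform on $2^{m_1}$ ports. Thus $\mi(q;w',y)\leq k-m_1$, and \eqref{equ:phases} follows.
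\end{proof}

\subsection{The first input and the constant inputs}
In the next two lemmas, the circuit computes $H_n$ without multipliers. A port at a cut is \emph{visited} if a path from input $0$ uses it in some cycle. Let $v_j$ be the number of visited ports just before array $j$, and let $v_{n+1}=K$ be the number at the output. The sign constraint used below appears for linear algorithms in \cite[Lemma~2]{SP17}.

\begin{lem}\label{lem:zero}
Every array doubles the number of visited ports. Moreover,
\begin{equation}\label{equ:zero}
s+K\geq\sum_{i=0}^r(2^{m_i}-1),
\end{equation}
and for $1\leq j\leq j'\leq n$, at least $j'-j-k+1$ switches lie between arrays $j$ and $j'$.
\end{lem}
\begin{proof}
Suppose that a path from input $0$ enters a butterfly by its lower input. Continue it through either output, and then always through sum outputs. The two resulting paths have opposite signs, which is impossible since the first column of $H_n$ contains only $1$s. Hence only upper inputs are visited. It follows that $v_j\leq K/2$ for $j\leq n$, and that $2v_j$ ports are visited after array $j$.

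Wirings and RAM stages preserve the number of visited ports, and a switch lowers it by at most one. If $s_j$ switches lie between array $j$ and the next array (or the output), then $s_j\geq2v_j-v_{j+1}$. Summing gives $s+K\geq v_1+\dots+v_n$. If array $j$ is the $h^{\text{th}}$ of its phase, then $v_j\geq2^{h-1}$, because one signal at the start of the phase has spread to that many signals of its cycle. This proves \eqref{equ:zero}.

For integers $a\geq b\geq1$, we have $a-b\geq\log(a/b)$. As $s_j\geq0$, this gives $s_j\geq1+\log v_j-\log v_{j+1}$ in all cases. The last claim follows by summation, using $v_j\geq1$ and $v_{j'}\leq K/2$.
\end{proof}

\begin{lem}\label{lem:const}
We have $s\geq K$. If $n>2k$, then at least $K$ switches lie before array $2k+1$, and at least $K$ lie after array $n-2k$.
\end{lem}
\begin{proof}
Let $\mathcal V\subseteq\mathbb R^N$ be the $K$-dimensional space of vectors whose entries depend only on the port. Arrays, wirings and RAM stages preserve $\mathcal V$, and a switch fixes a hyperplane of $\mathcal V$ pointwise. Let $\mathcal V'$ be the image of $\mathcal V$ at a cut with $s^-$ switches before it. Then
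\[
\dim(\mathcal V\cap\mathcal V')\geq K-s^-.
\]
At the output, $\mathcal V'$ is the space of vectors supported on cycle $0$. It meets $\mathcal V$ trivially, so $s\geq K$.

Now consider the cut just after array $j=2k+1$. The rest of the circuit is a multiple of an orthogonal matrix. Pulling back the $K$ outputs of cycle $0$, we get an orthonormal basis of $\mathcal V'$ whose vectors have $2^{n-j}$ nonzero entries. By the Cauchy-Schwarz inequality, the orthogonal projection of each of them on $\mathcal V$ has squared norm at most $2^{n-j}/T=1/(2K)$. The sum of these squared norms does not depend on the orthonormal basis, so it is at least $\dim(\mathcal V\cap\mathcal V')$. This dimension is therefore $0$, and $s^-\geq K$. The last claim follows by transposing the circuit, which gives another circuit for $H_n$.
\end{proof}

\subsection{Combining the bounds}
By adding trivial RAM stages, we can assume that a circuit with at most $r$ of them has exactly $r$. Let $\ell=r-2$ and $\mu=m_2+\dots+m_{r-1}$. Lemmas~\ref{lem:paths} and~\ref{lem:phases} give
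\begin{equation}\label{equ:mu}
t-2s/K\leq\mu\leq\ell k.
\end{equation}
For $r=r_0$, we have $t-\ell k=d$, and hence $s\geq dK/2$.

For $\ell\geq1$, let $f(z)=\ell(2^{z/\ell}-1)$. By \eqref{equ:zero} and convexity, $f(\mu)\leq s+K$. On $[0,\ell k]$, the function $f$ is increasing, with slope at most $K$. Using \eqref{equ:mu} and $s\geq K$, we get
\[
f(\min(t,\ell k))\leq f(\mu)+2s\leq4s.
\]
If $r=r_0$, this reads $(r_0-2)(K-1)\leq4s$, which also holds for $\ell=0$. If $r>r_0$, then $t\leq\ell k$, and it reads $f(t)\leq4s$. Together with $s\geq K$, these are the lower bounds of Theorem~\ref{trm:tradeoff}.

\section{Proof of Theorem~\ref{trm:tradeoff}: upper bounds}\label{sec:upper}
The construction rests on two observations. First, the inner part of a WHT needs almost no switches if it may be computed with wrong signs on its inputs and outputs. Second, a switch before a butterfly changes the sign of its lower output, and a switch after a butterfly acts as a change of sign on its lower input. So the signs can be repaired for the quarter of the data that leaves the first butterfly, and enters the last one, on the lower side. We treat the other three quarters recursively, and the costs form a geometric series.

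\mypar{Registers and shifts} A \emph{register} is a list of index bits. From now on, $p$ is a register of $m$ port bits, $M=2^m$, and $H$ is the WHT on $p$. It consists of $m$ arrays and some wirings. For a function $a$ of the cycle with values in $\mathbb F_2^m$, the \emph{shift} $X_a$ adds $a(c)$ to $p$, and $Z_a$ multiplies the data by $(-1)^{a(c)\cdot p}$. We have
\begin{equation}\label{equ:XZ}
Z_aH=HX_a\quad\text{and}\quad HZ_a=X_aH.
\end{equation}

\mypar{Layers and signs} A \emph{layer} flips one port bit $e$ as a function of all the other index bits. It costs one switch for each pair of ports, and a shift is a product of $m$ layers. A \emph{sign matrix} is a diagonal matrix with entries $\pm1$. We write $\oplus$ for circuits that run on disjoint sets of ports with the same sequence of arrays and RAM stages. Let $H^e$ be the array acting on bit $e$. If a sign matrix $D$ acts on the half $e=1$, then
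\begin{equation}\label{equ:sign}
(I\oplus D)H^e=H^eS\quad\text{and}\quad H^e(I\oplus D)=SH^e,
\end{equation}
where the layer $S$ flips $e$ wherever $D$ equals $-1$.

\mypar{Exchanges} Let $c_1,c_2,\dots$ be disjoint registers of $m$ cycle bits. The RAM stage $R_i$ adds $p$ to $c_i$, and the exchange of $p$ with $c_i$ is
\begin{equation}\label{equ:swap}
\sigma_i=X_{c_i}R_iX_{c_i}=R_iX_{c_i}R_i.
\end{equation}
Any permutation of the index bits is an exchange of two registers, followed by separate permutations of the port bits and of the cycle bits. As in \cite{PMH09}, it therefore has the form
\begin{equation}\label{equ:bitperm}
\text{shift}\cdot\text{wiring}\cdot\text{RAM stage}\cdot\text{shift},
\end{equation}
where the shifts act only on the exchanged port bits.

\subsection{One phase}
Implemented directly, the shifts on the two sides of $H$ cost $mM$ switches. The factor $m$ can be avoided.

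\begin{lem}\label{lem:onephase}
For all $a$ and $b$, the matrix $X_bHX_a$ can be computed on $M$ ports with $m$ arrays, no RAM stage, and at most $4M$ switches.
\end{lem}
\begin{proof}
We use induction on $m$; there is nothing to do for $m=0$. Write $p=(p',e)$, where $e$ is one bit, and accordingly $H=H'H^e$ and $X_a=X'_aX^e_a$.

We first show that $2M$ switches suffice for $HX_a$. On the half $e=1$, we replace $H'X'_a$ with $Z'_aH'$. By \eqref{equ:sign},
\[
HX_a=H^e\,(H'X'_a\oplus Z'_aH')\,X^e_a=S\,H^e\,(H'X'_a\oplus H')\,X^e_a.
\]
The two layers cost $M$ switches, and $H'X'_a$ costs at most $M$ by induction.

In the general case, \eqref{equ:XZ} gives $X'_bH'X'_a=H'X'_aD$, with the sign matrix $D=X'_aZ'_bX'_a$. Using this on the half $e=1$, we get, for another layer $S$,
\[
X_bHX_a=X^e_b\,(X'_bH'X'_a\oplus H'X'_a)\,H^e\,(SX^e_a).
\]
The product $SX^e_a$ is a single layer. The cost is thus at most $M$ for the layers, $2M$ for the first summand, and $M$ for the second.
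\end{proof}

\subsection{Several phases, up to signs}
The usual radix-$M$ algorithm on the registers $p,c_1,\dots,c_h$ is
\[
\Gamma_h=H\sigma_hH\cdots\sigma_2H\sigma_1H.
\]
Its entry from the input $(p,c_1,\dots,c_h)=(x_0,\dots,x_h)$ to the output $(c_1,\dots,c_h,p)=(y_0,\dots,y_h)$ is $(-1)^{\sum_ix_i\cdot y_i}$. The next lemma removes the switches between its phases. It is a binary counterpart of Bluestein's chirp factorization \cite{Bluestein70}. The quadratic form in its proof is the one that describes Golay's complementary sequences \cite{Golay61,DJ99}.

\begin{lem}\label{lem:chirp}
We have $\Gamma_h=D_1GD_2$, where $D_1$ and $D_2$ are sign matrices that depend only on $p,c_1,\dots,c_h$, and
\[
G=H\tilde R_hH\cdots\tilde R_1HX_a
\]
for a shift $X_a$ and RAM stages $\tilde R_1,\dots,\tilde R_h$.
\end{lem}
\begin{proof}
For $h=0$, take $G=H$. Otherwise, let $z_i=x_i+x_{i+2}+x_{i+4}+\cdots$, with $z_i=0$ for $i>h$. Then $x_i=z_i+z_{i+2}$. The shift $X_a$ replaces $x_0$ with $z_0$. The stage $\tilde R_1$ replaces $(x_1,\dots,x_h)$ with $(z_1,\dots,z_h)$, and then applies $R_1$. For $i>1$, we take $\tilde R_i=R_i$.

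Along a path of $G$, let $p_i$ be the value of $p$ after $i$ factors $H$, starting from $p_0=z_0$. The path ends at $y_{i-1}=z_i+p_i$ for $1\leq i\leq h+1$. So there is exactly one path from $x$ to $y$. With $y_{-1}=0$, its sign has the exponent
\[
\sum_{i=0}^hp_i\cdot p_{i+1}=\sum_{i=0}^h(y_{i-1}+z_i)\cdot(y_i+z_{i+1})
=\sum_{i=0}^hy_{i-1}\cdot y_i+\sum_{i=0}^hy_i\cdot(z_i+z_{i+2})+\sum_{i=0}^hz_i\cdot z_{i+1}.
\]
The middle sum is $\sum_ix_i\cdot y_i$. The first sum depends only on the output and defines $D_1$. The last one depends only on the input and defines $D_2$.
\end{proof}

\subsection{Several phases in parallel}
A \emph{unit} is a set of $M$ ports. When many units perform the same computation, a bounded number of them can be made to hold all the switches of the inner phases.

\begin{lem}\label{lem:parallel}
For arbitrary shifts, the matrix $\bigoplus_{u=1}^UX_{b_u}\Gamma_hX_{a_u}$ can be computed on $U$ units with $h$ RAM stages, $m$ arrays in each phase, and $O(M(U+h))$ switches. The cycle may have bits outside $c_1,\dots,c_h$, and the shifts may depend on them.
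\end{lem}
\begin{proof}
Let $C(U,h)$ be the largest cost of such a matrix. For $h\leq1$, \eqref{equ:swap} and Lemma~\ref{lem:onephase} give $C(U,h)\leq8MU$. For $h\geq2$, write
\[
\Gamma_h=H\sigma_h\,\Gamma'\,\sigma_1H,
\]
where $\Gamma'$ is $\Gamma_{h-2}$ on the registers $p,c_2,\dots,c_{h-1}$. By Lemma~\ref{lem:chirp}, $\Gamma'=(-1)^\psi G(-1)^\varphi$ for two Boolean functions $\varphi$ and $\psi$ of these registers.

Consider a group of four units, numbered by two port bits. Let $\eta$ and $\xi$ be the first bits of $c_1$ and $c_h$, and let $\tau$ exchange them with the two bits that number the units. The matrix $\tau(\Gamma'\oplus\Gamma'\oplus\Gamma'\oplus G)\tau$ applies $G$ where $\eta=\xi=1$, and $\Gamma'$ elsewhere. Hence
\begin{equation}\label{equ:quarter}
\Gamma'\oplus\Gamma'\oplus\Gamma'\oplus\Gamma'=(-1)^{\eta\xi\psi}\,\tau\,(\Gamma'\oplus\Gamma'\oplus\Gamma'\oplus G)\,\tau\,(-1)^{\eta\xi\varphi}.
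\end{equation}
Conjugation by $\sigma_1$ turns $\eta$ into the first bit of $p$, and $\xi\varphi$ into a function of the cycle. So $(-1)^{\eta\xi\varphi}\sigma_1=\sigma_1Z_\alpha$ for some $\alpha$. In the same way, $\sigma_h(-1)^{\eta\xi\psi}=Z_\beta\sigma_h$ for some $\beta$. By \eqref{equ:XZ}, the matrix that the group has to compute equals
\[
\Big(\bigoplus_uX_{b_u+\beta}H\Big)\,(\sigma_h\tau)\,(\Gamma'\oplus\Gamma'\oplus\Gamma'\oplus G)\,(\tau\sigma_1)\,\Big(\bigoplus_uHX_{a_u+\alpha}\Big).
\]

We implement $\tau\sigma_1$ and $\sigma_h\tau$ as in \eqref{equ:bitperm}, with one RAM stage each. Each of the four resulting shifts has a part that acts on the two unit bits, and costs $4M$ switches. Its other part acts on $p$, and we attach it to the neighboring factor $H$, $\Gamma'$ or $G$. By Lemma~\ref{lem:onephase}, the first and last phases of the group cost at most $32M$ switches together. The unit that runs $G$ has shifts only in the first and last phases of $G$, which cost at most $8M$. The group has thus spent at most $56M$ switches, and leaves three units that compute $\Gamma'$ between two shifts.

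We form $\lfloor U/4\rfloor$ groups. Each remaining unit uses \eqref{equ:swap} for $\sigma_1$ and $\sigma_h$, spends at most $8M$ switches, and is also left with $\Gamma'$ between two shifts. Therefore
\[
C(U,h)\leq14MU+C(U-\lfloor U/4\rfloor,h-2).
\]
Since $U-\lfloor U/4\rfloor-3\leq\frac34(U-3)$, at most $3+(3/4)^jU$ units are left after $j$ steps. Summing over $0\leq j\leq h/2$ gives the result.
\end{proof}

\subsection{Restoring the natural order}
Let $h\geq1$, and let $W$ be the WHT on the registers $p,c_1,\dots,c_h$. Then $W=\rho\sigma_1\Gamma_h$, where $\rho$ replaces $(c_1,\dots,c_h)$ with $(c_2,\dots,c_h,c_1)$. By \eqref{equ:swap},
\begin{equation}\label{equ:A}
W=X_{c_h}\,(\rho R_1)\,X_{c_1}\Gamma_h.
\end{equation}
The identity $\pi(B)H_n\pi(B^T)=H_n$, which underlies \cite[Corollary~1]{SP17}, gives $W=X_{c_h}WR_h$. Hence we also have
\begin{equation}\label{equ:B}
W=(\rho R_1)\,X_{c_1}\Gamma_h\,R_h.
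\end{equation}
Expand each $\sigma_i$ as $X_{c_i}R_iX_{c_i}$. Then \eqref{equ:A} has $h+1$ RAM stages, and its phases have the form $X_bHX_a$, except for the last, which is a shift. Formula \eqref{equ:B} has $h+2$ RAM stages. Its first and last phases are empty, and all the others have the form $X_bHX_a$.

Two such factorizations on disjoint sets of index bits can be executed phase by phase with the same RAM stages. The result is the WHT on the union of these bits.

\mypar{\boldmath The case $r=r_0$} We split the port bits into two registers, of $d$ and $k-d$ bits. For the first, we use \eqref{equ:A} with $h=r-1$. For the second, we use \eqref{equ:B} with $h=r-2$, or a single factor $H$ in phase $1$ if $r=2$. This covers all the $d(r-1)+(k-d)(r-2)=t$ cycle bits. By Lemma~\ref{lem:onephase}, each of the phases $0,\dots,r-1$ costs at most $4K$ switches. The last phase consists of $d$ layers. Thus
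\[
s(n,k,r_0)\leq4Kr_0+dK/2.
\]

\mypar{\boldmath The case $r>r_0$} Let $\ell=r-2$ and $m=\lceil t/\ell\rceil\leq\min(k,t)$. Write $t=mh+m'$ with $0\leq m'<m$. We take a register $p$ of $m$ port bits. The WHT on the other $k-m$ port bits needs only arrays and wirings. We apply \eqref{equ:B} to $m'$ bits of $p$ with $h+1$ cycle registers, and to the other $m-m'$ bits with $h$ cycle registers.

The combined circuit consists of a RAM stage, a factor $X_b\Gamma_h$ on each of the $K/M$ units, and another RAM stage. If $m'>0$, it ends with one more phase of the form treated in Lemma~\ref{lem:onephase}, and one more RAM stage. It has $\lceil t/m\rceil+2\leq r$ RAM stages. By Lemmas~\ref{lem:onephase} and~\ref{lem:parallel}, it needs $O(K+Mh)$ switches.

If $t\geq\ell$, then $h\leq\ell$ and $M\leq2\cdot2^{t/\ell}\leq4(2^{t/\ell}-1)$. If $t<\ell$, then $Mh=2t$, and $t\ln2\leq\ell(2^{t/\ell}-1)$. In both cases, $Mh=O(\ell(2^{t/\ell}-1))$. This completes the proof of Theorem~\ref{trm:tradeoff}.

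\section{Proof of Theorem~\ref{trm:switches}}\label{sec:switches}
\subsection{Lower bounds}
Lemma~\ref{lem:const} gives $s\geq K$, and Lemma~\ref{lem:zero} with $j=1$ and $j'=n$ gives $s\geq t$. If $n>4k$, the same lemmas give $K$ switches before array $2k+1$, another $K$ after array $n-2k$, and at least $n-5k$ between these two arrays.

Now consider a linear circuit. Let $\pi(P)$ be the permutation between arrays $j$ and $j+1$, and let $\delta_j$ be the rank of the block of $P$ from cycle bits to port bits. For a uniform index, the port after $\pi(P)$ has entropy $\delta_j$ given the port before it. The chain rule used in Lemma~\ref{lem:entropy} shows that $\pi(P)$ contains at least $\delta_jK/2$ switches, which is the bound of \cite{SHP16}.

The signals reached from input $0$ form a subspace at both ends of $\pi(P)$. The logarithm of the number of visited ports is the rank of the $k$ port coordinates on this subspace. The port coordinates before and after $\pi(P)$ span two spaces of linear forms whose intersection has dimension $k-\delta_j$. Hence $\log v_{j+1}\geq\log(2v_j)-\delta_j$. As $v_1=1$ and $v_n\leq K/2$, we get $\delta_1+\dots+\delta_{n-1}\geq t$, and the circuit has at least $tK/2$ switches.

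\subsection{One switch per array}
For the upper bounds, we take $m=1$, so that a unit has two ports, and we use RAM stages freely. By the second formula in \eqref{equ:swap}, an exchange costs one switch per unit. We refine Lemma~\ref{lem:parallel} so that the recursion ends with a single unit.

\begin{lem}\label{lem:single}
For $m=1$ and with unlimited RAM stages, $U$ parallel copies of $\Gamma_h$ can be computed with $h+1$ arrays and $h+O(U)$ switches.
\end{lem}
\begin{proof}
The direct implementation has $hU$ switches, which suffices if $U=1$ or $h\leq3$. Otherwise, write
\[
\Gamma_h=H\sigma_hH\sigma_{h-1}\,\Gamma'\,\sigma_2H\sigma_1H,
\]
where $\Gamma'=(-1)^\psi G(-1)^\varphi$ is $\Gamma_{h-4}$ on $p,c_3,\dots,c_{h-2}$. Consider the Boolean function
\[
\chi=c_1c_h+c_1c_{h-1}(1+c_h)+(1+c_1)c_2c_h.
\]
Its three terms have disjoint supports, so it equals $1$ on $4+2+2=8$ of the $16$ values of $(c_1,c_2,c_{h-1},c_h)$. A RAM stage can therefore permute these values so that $\chi$ becomes a cycle bit. On a pair of units, let $\tau$ be this stage followed by the exchange of that bit with the unit bit. It costs two switches. As in \eqref{equ:quarter},
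\[
\Gamma'\oplus\Gamma'=(-1)^{\chi\psi}\,\tau^{-1}(\Gamma'\oplus G)\,\tau\,(-1)^{\chi\varphi}.
\]

We have $\chi=c_1g_1(c_{h-1},c_h)+c_2g_2(c_1,c_h)$ for suitable $g_1$ and $g_2$. Move the sign $(-1)^{\chi\varphi}$ towards the input. Across $\sigma_2$, the factor with exponent $c_2g_2\varphi$ becomes a matrix $Z_\alpha$, and across $H$ it becomes a shift. The factor with exponent $c_1g_1\varphi$ depends only on the cycle once it has crossed $\sigma_2$, so it commutes with $H$ and with this shift. It becomes a matrix $Z_{\alpha'}$ across $\sigma_1$, and a shift across the first $H$. The sign $(-1)^{\chi\psi}$ is moved towards the output in the same way, using $\chi=c_hg_3(c_1,c_2)+c_{h-1}g_4(c_1,c_h)$.

Each shift, including the one in $G$, costs one switch per unit. An unpaired unit performs its four outer exchanges directly. With $O(U)$ switches, we have thus replaced $U$ by $\lceil U/2\rceil$ and $h$ by $h-4$. These costs decrease geometrically until $U=1$ or $h\leq3$.
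\end{proof}

The matrix $H_n$ is the WHT on $k-1$ port bits, followed by $H_{t+1}=\rho\sigma_1\Gamma_t$ on each of $K/2$ units. Lemma~\ref{lem:single} therefore gives $s(n,k)\leq t+O(K)$.

\subsection{Two switches per port}
For even $t$, a version of Lemma~\ref{lem:chirp} holds in natural order and without any switch.

\begin{lem}\label{lem:even}
If $t$ is even, then $H_{t+1}=D_1G_1D_2$, where $D_1$ and $D_2$ are sign matrices and $G_1$ is a circuit on two ports without switches.
\end{lem}
\begin{proof}
In $HR_tH\cdots R_1H$, there is one path from $(c,p)$ to $(c',p')$. Its successive ports are $p_0=p$, $p_i=c_i+c'_i$ for $1\leq i\leq t$, and $p_{t+1}=p'$. Its sign has the exponent $\sum_ip_ip_{i+1}$. Let $A$ be the adjacency matrix of the path graph on $t$ vertices. Up to terms that depend only on the input or only on the output, this exponent is
\[
pc'_1+c^TAc'+c_tp'.
\]
For even $t$, the matrix $A$ is invertible over $\mathbb F_2$, and $v=(1,0,1,0,\dots,1,0)^T$ satisfies $Av=(0,\dots,0,1)^T$. With $v'=(1,0,\dots,0)^T$, the expression above equals
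\[
(Ac+pv')\cdot(c'+p'v)+pp'.
\]
The maps $c\mapsto Ac+pv'$ and $c'\mapsto c'+p'v$ are RAM stages. So the product differs from $H_{t+1}$ only by signs and by one RAM stage at each end.
\end{proof}

Let $E_j$ be $H_{t+j}$ streamed on $2^j$ ports. Following $G_1$ with the WHT on $j-1$ other port bits gives a circuit $G_j$ without switches such that $E_j=D_1G_jD_2$. Let $e$ be the $j^{\text{th}}$ port bit. We define $F_1=E_1$ and
\[
F_j=H^e\,(I\oplus D_1)\,(F_{j-1}\oplus G_{j-1}).
\]
By induction, $F_j=E_j\Delta_j$, with the sign matrices $\Delta_1=I$ and $\Delta_j=\Delta_{j-1}\oplus D_2$. Consequently,
\[
E_j=(E_{j-1}\oplus F_{j-1})\,(I\oplus\Delta_{j-1})\,H^e.
\]
By \eqref{equ:sign}, the sign matrix in each of these two recursions is replaced by $2^{j-1}$ switches. Thus $F_j$ consists of one copy of $E_1$ and $2^j-2$ switches, besides blocks without switches. Likewise, $E_k=H_n$ contains $k$ copies of $E_1$ and $\sum_{j=2}^k(2^j-2)=2K-2k-2$ other switches. Implementing each copy as $\rho\sigma_1\Gamma_t$ already gives
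\begin{equation}\label{equ:count}
s(n,k)\leq2K-2k-2+k(t+1)\quad\text{for even }t.
\end{equation}

Finally, let $n>4k$. Each copy of $E_1$ occupies $t+1$ consecutive arrays, and is preceded by at most $k-1$ arrays. All copies therefore use the arrays $k,\dots,t+1$. Over this range, each of them computes $\Gamma_{t+1-k}$, once its cycle bits have been renamed by RAM stages. By Lemma~\ref{lem:single}, these $k$ parts need $t+O(k)$ switches in total. Each copy has $k$ exchanges outside this range, which adds $k^2$ switches. Hence $s(n,k)\leq2K+n+O(k^2)$, and Theorem~\ref{trm:switches} is proved.

\section{Proof of Theorem~\ref{trm:mult}}\label{sec:mult}
\mypar{WHT} Lemma~\ref{lem:phases} and \eqref{equ:mu} hold with multipliers. They give $r\geq r_0$, and $s\geq dK/2$ for $r=r_0$. Conversely, $X_bHX_a=(X_bZ_aX_b)HZ_b$ differs from $H$ only by two sign matrices. In the circuits built from \eqref{equ:A} and \eqref{equ:B}, the only switches left are then the $d$ final layers in the case $r=r_0$.

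\mypar{Lower bounds for the DFT} By Lemma~\ref{lem:paths}, a signal of level $1$ depends on two inputs $x$ and $x+N/2$. They lie in different cycles, so $m_0=0$. Symmetrically, $m_r=0$. Hence $n\leq(r-1)k$, that is, $r\geq r_0+1$.

Since $n\geq2k$, a signal of level $k$ determines both $\pin$ and $\pout$. At a cut of this level, Lemma~\ref{lem:entropy} gives
\[
2k=\ent(\pin,\pout)\leq\ent(q)+\ent(\pin\mid q)+\ent(\pout\mid q)\leq k+2s/K,
\]
and thus $s\geq kK/2$.

If $k$ divides $n$ and $r=r_0+1$, then $m_1=\dots=m_{r-1}=k$. Let $q$ now be the port at the start of phase $1$. Given the signal at the end of this phase, $q$ is uniform on all the ports and $\pin$ is fixed. So $q$ and $\pin$ are independent, while $\gamma^+$ determines $\pin$. Thus $\mi(\gamma^+;\pin\mid q)=k$, and at least $kK/2$ switches lie before phase $1$. Symmetrically, at least $kK/2$ lie after phase $r-1$.

\mypar{Upper bound for the DFT} The in-place radix-$2$ algorithm \cite{CT65} applies one array to each index bit, starting from the most significant. It has diagonal matrices between the arrays, and a bit-reversal at the end. We treat the first $d$ bits in phase $1$, and $k$ more bits in each of the phases $2,\dots,r_0$. In each of these phases, the port bits are the first $k$ bits that are untreated when it starts. This requires $r_0+1$ permutations of the index bits, one at each end and one between any two of these phases. We implement them as in \eqref{equ:bitperm}.

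Consider a shift at the start of one of these phases, and one of the bits that it flips. No bit that controls the flip is treated between the shift and the array of the flipped bit. The flip therefore commutes with the arrays in between. It also conjugates diagonal matrices into diagonal matrices, and a permutation of the index bits only renames the bits involved. We can thus move it to its array, where it becomes a sign matrix by \eqref{equ:sign}. Only flips at the start of phase $1$ may have to cross a permutation, and we move them before that permutation is expanded.

A shift at the end of one of these phases flips only bits treated in that phase, and is moved backwards in the same way. Only the first and the last shift of the circuit remain. They cost at most $kK/2$ switches each.

\section{Conclusion}
For streamed butterfly circuits computing the WHT in natural order, we found the least number of RAM stages and, up to a constant factor, the least number of switches for each number of RAM stages. Linear permutations miss this optimum by an unbounded factor. We did not determine the leading constants for a prescribed number of RAM stages without multipliers, nor the coefficient of $K$ in $s(n,k)$ for odd $t$. It also remains to be seen how much of the saving survives in hardware, where memory depth and control logic have to be paid for.

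\end{document}
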